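# A Sharp Attempt-Rate Law for Fast-CSMA in Fully-Connected Networks with Deadline-Constrained Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fast-CSMA (FCSMA) algorithm of Li and Eryilmaz schedules real-time traffic by a race of exponential timers whose winner keeps the channel until the deadline. In a fully-connected network it supports the whole maximal satisfiable region, but its attempt rates are unbounded.

In this paper, we determine how large the rates must be when the links are independent, deadlines are one slot, and sensing is instantaneous. To support a fraction $1-\epsilon$ of the region in every such network, a race of this kind needs a peak rate of $\exp\big((1+o(1))\pi^2/\sqrt{12\epsilon}\big)$. This rate suffices for any number of links and any finite-valued arrival and fading distributions. Allowing the winner to release the channel after an exponential time lowers the exponent by at most a factor $\sqrt2$. When each link can deliver either zero or one packet per slot, a truncated FCSMA with a small enough step size attains the optimal exponent.

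## I. Introduction

Real-time flows need each packet to be delivered quickly and can tolerate only a limited fraction of drops. Centralized schedulers for such flows are well understood [1]. Adaptive CSMA algorithms [2], [3] are distributed, but their guarantees concern the steady state of a Markov chain, which may not be reached before a packet expires. Li and Eryilmaz [4], [5] avoided this difficulty in fully-connected networks. In their FCSMA algorithm, a link with virtual queue length $X$ and $Y$ deliverable packets runs an exponential timer of rate $f(X)^Y$, and the first link to finish keeps the channel for the slot. They proved optimality for a broad class of unbounded functions $f$, and suggested that slowly growing functions are the easier ones to implement.

A radio cannot attempt at an unlimited rate. It is therefore natural to ask what rate is needed to come within a factor $1-\epsilon$ of the boundary of the region. The available answers are sufficient conditions that depend on the number of links $N$. The analysis in [4, Lemma 2] uses a log-rate of order $\epsilon^{-1}\ln(N/\epsilon)$, as does that of the related algorithm in [6]. For static channels and general graphs, log-rates are truncated at $N/\epsilon$ in [3]. For Markov fading, Yun, Shin and Yi [7] bound the CSMA parameters in terms of $\epsilon$, the graph and the weakest channel. They also study limited backoff rates, with a guarantee that does not improve as the limit grows. General bounds on maximum-entropy parameters [8], [9] likewise depend on the dimension. We know of no matching lower bound for the deadline problem.

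The result closest in spirit comes from auction theory. Blumrosen, Nisan and Segal [10] showed that $k$ possible bids cost $\Theta(1/k^2)$ in welfare for a fixed number of bidders with bounded independent values. Exponential timers with rates up to $R$ offer roughly $\ln R$ distinguishable priorities, which suggests a loss of order $1/\ln^2R$. We prove that the worst-case loss is asymptotically $\pi^4/(12\ln^2R)$, with a guarantee for every link that is uniform in $N$. For fully-connected networks with independent links and one-slot deadlines, our contributions are as follows.

- In Section III-A, we show that every exponential race in which the winner keeps the channel needs, in the worst case, an average peak log-rate of $(1-o(1))\pi^2/\sqrt{12\epsilon}$. The example has Bernoulli arrivals and no fading, and the policy may know all statistics and the entire past. With exponential holding times, the bound holds with $24$ in place of $12$.
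- In Section III-B, we match the constant $\pi^2/\sqrt{12}$ with fixed rates computed from the statistics. This improves the sufficient log-rate from order $\epsilon^{-1}\ln(N/\epsilon)$ to order $\epsilon^{-1/2}$.
- In Section III-C, we show that if each link can deliver zero or one packet per slot, then a truncated FCSMA attains the same constant using only local virtual queues. Its step size must be small enough for the network.
- In Section IV, we show that no bounded rate guarantees a positive fraction of the region if the form $f(X)^Y$ is kept on multi-rate channels, or if the links are dependent.

These results concern exponential timers. Timers that are deterministic functions of a metric, as in [11], are outside their scope.

## II. System Model

We use the model of [4]. There are $N$ links, at most one of which can transmit at a time, and sensing is instantaneous. Slots have unit length. At the start of slot $t$, link $l$ receives $A_l[t]$ packets, which expire at the end of the slot, and observes a channel rate $C_l[t]$. The local states $(A_l[t],C_l[t])$ take finitely many values, are independent across links, and are i.i.d. over slots. Let $Y_l[t]=\min\{A_l[t],C_l[t]\}$. Link $l$ may drop a fraction $\rho_l$ of its packets, so it requires a delivery rate $d_l=(1-\rho_l)\mathbb E[A_l]>0$.

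Let $\Lambda$ be the set of vectors $(\mathbb E[S_lY_l])_{l=1}^N$, where $\mathbf S\in\{0,1\}^N$ is any randomized function of the current states with $\sum_lS_l\le1$. Up to its boundary, this is the maximal satisfiable region of [4], written in terms of delivery rates. A network has *slack* $\epsilon$ if $\mathbf d\in(1-\epsilon)\Lambda$.

**Definition 1 (Memoryless and absorbing policies).** Before the states of a slot are revealed, a *memoryless policy* gives each link a table that maps its local state to an attempt rate $r_l\ge0$ and a release rate $\nu_l\ge0$. The tables may depend on the statistics, on the past of the whole network, and on additional randomness. The slot starts with an idle channel. While the channel is idle, link $l$ takes it at rate $r_l$. While link $l$ holds it, the link releases it at rate $\nu_l$. The policy is *absorbing* if all release rates are zero.

FCSMA is absorbing. A link that holds the channel for a total time $\tau_l$ delivers $D_l=\tau_lY_l$. A policy *satisfies* the network if
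$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[D_l[t]]\ge d_l\quad\text{for all }l.$$
Crediting the link with $\min\{A_l,\tau_lC_l\}$ would not affect Theorems 1 and 2, since this amount is at least $\tau_lY_l$, with equality in the example of Theorem 1.

Let $R[t]$ be the maximum of $1$ and all attempt rates in the tables of slot $t$. Let $R^*(\epsilon)$ be the infimum of all $R$ such that every network with slack $\epsilon$ is satisfied by some absorbing policy with $R[t]\le R$ for all $t$.

We will use the functions
$$\phi(x)=\int_0^1e^{-sx}\,ds,\qquad k(x)=\frac1{1+e^x}.$$
We have $1/(1+x)\le\phi(x)\le1/x$ for $x>0$. The function $k$ is decreasing and convex on $[0,\infty)$, and $\int_0^\infty xk(x)\,dx=\pi^2/12$.

Given the rates in a slot, let $\sigma_l=\mathbb E[\tau_l]$, let $\sigma_0=1-\sum_l\sigma_l$ be the mean idle time, and let $Z=\sum_lr_l$. For an absorbing policy,
$$\sigma_0=\phi(Z),\qquad \sigma_l=\frac{r_l}{Z}\big(1-\phi(Z)\big),\tag{1}$$
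where $0/0=0$.

## III. The Optimal Attempt Rate

In this section, we first prove the lower bound. We then match it with fixed tables, and finally turn to a queue-based algorithm.

### A. Lower Bound

For weights $W_l\ge0$ with maximum $W^*$, define
$$\mathcal L(\mathbf r)=W^*-\frac{\sum_lW_lr_l}{1+\sum_lr_l}=\frac{W^*+\sum_l(W^*-W_l)r_l}{1+\sum_lr_l}.\tag{2}$$
We set $\mathcal L=0$ when there are no contenders. The first lemma shows that $\mathcal L$ bounds from below the weight lost in a slot.

**Lemma 1.** *Under an absorbing policy, $W^*-\sum_lW_l\sigma_l\ge\mathcal L(\mathbf r)$. Under any memoryless policy, $W^*-\sum_lW_l\sigma_l\ge\frac12\mathcal L(\tilde{\mathbf r})$, where $\tilde r_l=r_l\phi(\nu_l)\le r_l$.*

*Proof.* In the absorbing case, (1) gives $\sigma_l\le r_l/(1+Z)$, which proves the first claim.

In general, let $P(s)$ be the probability that the channel is idle at time $s$. When all rates are positive, the chain is reversible, so its return probability $P$ is a mixture of nonincreasing exponentials. By continuity, $P$ is nonincreasing for all rates. We have
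$$\sigma_l=r_l\int_0^1P(s)\int_0^{1-s}e^{-\nu_lv}\,dv\,ds.$$
The inner integral lies between $(1-s)\phi(\nu_l)$ and $\phi(\nu_l)$. Chebyshev's integral inequality gives $\int_0^1(1-s)P(s)\,ds\ge\sigma_0/2$. Hence
$$\tfrac12\tilde r_l\sigma_0\le\sigma_l\le\tilde r_l\sigma_0.$$
The upper bounds imply $\sigma_0\ge1/(1+\sum_l\tilde r_l)$. Substituting this and the lower bounds into $W^*\sigma_0+\sum_l(W^*-W_l)\sigma_l$ proves the second claim. ∎

The next lemma bounds the loss for a Poisson population of contenders.

**Lemma 2.** *For every $\gamma\in(0,1)$ there are $K,\beta_0>0$ and a positive, nonincreasing, Lipschitz function $w$ on $[0,K]$, with $\int_0^Kw(s)e^{-s}ds\le\pi$, such that the following holds. Let $\beta\ge0$, and let $r:[0,K]\to[0,e^\beta]$ be a step function. Place a contender of weight $w(s)$ and rate $r(s)$ at each point $s$ of a unit-rate Poisson process on $[0,K]$. Then*
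$$\mathbb E[\mathcal L]\ge\frac{(1-\gamma)\pi^5}{12(\beta+\beta_0)^2}.$$

*Proof.* The proof is given in Appendix A. ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $B<\infty$ with the following property. For every $\epsilon\in(0,1)$ there is a network with slack $\epsilon$, at most $B/\epsilon$ links, Bernoulli arrivals and $C_l\equiv1$, such that every absorbing policy satisfying it has*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\ln R[t]]\ge(1-\gamma)\frac{\pi^2}{\sqrt{12\epsilon}}-B.\tag{3}$$
*Every memoryless policy satisfying it obeys (3) with $24$ in place of $12$.*

*Proof.* Take $K,\beta_0,w$ from Lemma 2. Let each of $N$ links receive a packet with probability $a=1-e^{-K/N}$, and let
$$d_l=(1-\epsilon)\,a(1-a)^{l-1}.$$
Serving the lowest-numbered link that has a packet shows that this network has slack $\epsilon$. Put $w_l=w(lK/N)$ and $W_l=w_lY_l$. Then $\sum_lw_ld_l=(1-\epsilon)\mathbb E[W^*]$.

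Divide $[0,K]$ into $N$ equal cells. Generate the arrivals of a slot by giving link $l$ a packet exactly when the Poisson process has a point in cell $l$. Since $w_l\le w(s)$ on cell $l$, we get $\mathbb E[W^*]\le\pi$.

Consider an absorbing policy and condition on the tables of slot $t$. Attempts by empty links can only increase (2), so we may set their rates to zero. On cell $l$, let $r(s)$ be the rate that link $l$ uses when it has a packet. With probability at least $1-K^2/N$, no cell contains two points. On that event, the links and the Poisson contenders have the same rates, and their weights differ by $O(1/N)$. Since $0\le\mathcal L\le w(0)$ always, Lemmas 1 and 2 give
$$\mathbb E[W^*]-\sum_lw_l\,\mathbb E[D_l[t]\mid\text{tables}]\ge\frac{(1-\gamma)\pi^5}{12(\ln R[t]+\beta_0)^2}-\frac cN,\tag{4}$$
where $c>0$ depends only on $\gamma$.

Choose $N=\lceil c/(\gamma\epsilon)\rceil$. Take expectations in (4), average over $t$, and apply Jensen's inequality. If the policy satisfies the network, the averaged left side has limit superior at most $\pi\epsilon$. Writing $\bar\beta$ for the left side of (3), we obtain
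$$(1+\gamma)\pi\epsilon\ge\frac{(1-\gamma)\pi^5}{12(\bar\beta+\beta_0)^2}.$$
This gives (3) with $B=\max\{\beta_0,\,1+c/\gamma\}$. For a memoryless policy, use $\tilde r_l$ in place of $r_l$. By Lemma 1, the right side of (4) is then halved. ∎

*Remark:* No choice of $f$ avoids large rates in FCSMA. A slowly growing $f$ only makes the virtual queues longer. For example, [4] allows $f(x)=1+x$, for which $R[t]=1+\max_lX_l[t]$ in this network. By (3) and Jensen's inequality, meeting the requirements then forces the time average of $\mathbb E[\max_lX_l[t]]$ to be $\exp(\Omega(\epsilon^{-1/2}))$.

### B. Matching Rate Tables

Consider a network with slack $\epsilon\in(0,1)$, and fix a rule $\mathbf S$ with $d_l=(1-\epsilon)\mathbb E[S_lY_l]$. A *class* is a pair $i=(l,y)$ with $y>0$ and
$$q_i:=\mathbb P(Y_l=y,\ S_l=1)>0.$$
The class is *present* if $Y_l=y$, which happens with probability $p_i$. Since at most one link is served, every set $\mathcal I$ of classes satisfies
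$$\sum_{i\in\mathcal I}q_i\le\mathbb P(\text{some class in }\mathcal I\text{ is present}).\tag{5}$$
These are the inequalities known in auction theory from Border's theorem [12].

Given a vector $\mathbf z$, let a link attempt at rate $e^{z_i}$ when its class $i$ is present, and stay silent when none of its classes is present. By (1), the mean holding time of class $i$ is
$$\mu_i(\mathbf z)=\mathbb E\Big[\mathbf 1_{\{i\text{ present}\}}\frac{e^{z_i}}Z\big(1-\phi(Z)\big)\Big].$$
As in Jiang and Walrand [2], we select the rates by a convex program. Let
$$\Psi(x)=\int_0^x\frac{1-\phi(v)}v\,dv,\qquad G(\mathbf z)=\mathbb E[\Psi(Z)]-(1-\epsilon)\,\mathbf q\cdot\mathbf z.$$
Then $\nabla G=\boldsymbol\mu-(1-\epsilon)\mathbf q$.

**Lemma 3.** *The function $G$ is strictly convex and tends to infinity as $\|\mathbf z\|\to\infty$. Its minimizer $\mathbf z^*$ has $\boldsymbol\mu(\mathbf z^*)=(1-\epsilon)\mathbf q$, and the corresponding absorbing policy satisfies the network.*

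*Proof.* The map $v\mapsto\Psi(e^v)$ is strictly increasing and strictly convex. When some class is present, $\ln Z$ is convex in the present coordinates. It is strictly convex along every line except those on which these coordinates all move equally, where it is affine and nonconstant. Thus $\Psi(Z)$ is strictly convex in the present coordinates. Since every $p_i$ is positive, $G$ is strictly convex.

Next, $\phi(v)\le1/v$ gives $\Psi(Z)\ge\ln^+Z-1$. Considering the class served by $\mathbf S$ gives $\mathbb E[\ln^+Z]\ge\mathbf q\cdot\mathbf z^+$. Hence
$$G(\mathbf z)\ge\epsilon\,\mathbf q\cdot\mathbf z^++(1-\epsilon)\,\mathbf q\cdot\mathbf z^--1.$$
So a minimizer exists, and $\nabla G$ vanishes there. Link $l$ then delivers $\sum_yy\,\mu_{(l,y)}(\mathbf z^*)=d_l$ on average. ∎

It remains to bound $\max_iz_i^*$. By (5), the classes above any threshold $u$ must lose a fraction $\epsilon$ of the time available to them. This forces the log-rates to be closely spaced. The following inequality gives the exact form of that implication, with no regularity assumption on the spacing. For a measure $\theta$ on $\mathbb R$, define
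$$\Gamma_\theta(u)=\iint_{x\le u<x'}k(x'-x)\,d\theta(x)\,d\theta(x').$$

**Lemma 4.** *There is a probability density $\psi$ on $\mathbb R$ such that every finite nonnegative measure $\theta$ satisfies*
$$\int_{\mathbb R}\frac{\Gamma_\theta(u)}{2\cosh^2u}\,du\le\frac{\pi^2}{12}\Big(\int\psi\,d\theta\Big)^2.$$

*Proof.* Let $\Omega(u)=e^{2u}/(1+e^{2u})$, so that $\Omega'(u)=1/(2\cosh^2u)$. Factoring $e^{2x'}-e^{2x}$ gives
$$Q(x,x'):=k(|x'-x|)\,|\Omega(x')-\Omega(x)|=\frac{e^{x+x'}-\min\{e^{2x},e^{2x'}\}}{(1+e^{2x})(1+e^{2x'})}.$$
We also write $Q$ for the associated bilinear form on measures. By Fubini's theorem, the left side of the lemma equals $Q(\theta,\theta)/2$. For Lebesgue measure $m$ we have $\Gamma_m\equiv\int_0^\infty xk(x)\,dx=\pi^2/12$, so $Q(m,m)=\pi^2/6$.

Let $\alpha(\xi)=\int e^x(1+e^{2x})^{-1}d\xi(x)$. Put $\xi=\theta-cm$ with $c=\alpha(\theta)/\alpha(m)$, so that $\alpha(\xi)=0$. The second expression for $Q$ gives
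$$Q(\xi,\xi)=\alpha(\xi)^2-\int_0^\infty\Big(\int_{\{e^{2x}>s\}}\frac{d\xi(x)}{1+e^{2x}}\Big)^2ds\le0.$$
All integrals converge absolutely, because $\min\{e^{2x},e^{2x'}\}\le e^{x+x'}$. As in the standard proof of the reverse Cauchy–Schwarz inequality, it follows that
$$Q(\theta,\theta)\le2c\,Q(\theta,m)-c^2Q(m,m)\le\frac{Q(\theta,m)^2}{Q(m,m)}.$$
Now take $\psi(x)=\int Q(x,x')\,dx'/Q(m,m)$. ∎

**Theorem 2.** *There are absolute constants $\epsilon_0,c_0>0$ such that every network with slack $\epsilon\in(0,\epsilon_0]$ has*
$$\max_iz_i^*\le\beta(\epsilon):=\frac{\pi^2}{\sqrt{12\epsilon}}+c_0\,\epsilon^{-1/4}\ln\frac1\epsilon.$$
*Thus the network is satisfied by an absorbing policy with fixed tables and rates at most $e^{\beta(\epsilon)}$. Together with Theorem 1, this gives*
$$\lim_{\epsilon\to0}\sqrt\epsilon\,\ln R^*(\epsilon)=\frac{\pi^2}{\sqrt{12}}.$$

*Proof.* The bound on $\mathbf z^*$ is proved in Appendix B. The limit follows from Lemma 3 and from letting $\gamma\to0$ in Theorem 1. ∎

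*Remarks:* (1) Equivalently, the fraction of $\Lambda$ that absorbing policies with peak rate $R$ can guarantee in every network is
$$1-\frac{\pi^4+o(1)}{12\ln^2R}\qquad(R\to\infty).$$

(2) A rate of $1/\epsilon$ already makes the mean absorption time at most $\epsilon$. The much larger rate in Theorem 2 is needed to choose the right winner.

### C. Truncated FCSMA Algorithm

The tables above are computed from the statistics. Suppose now that $Y_l\in\{0,1\}$, as holds for Bernoulli arrivals over ON-OFF channels. Then virtual queues can find suitable rates.

**Definition 2 (Truncated FCSMA).** Fix a peak rate $R$ and a step size $\kappa>0$. Link $l$ keeps the virtual queue
$$X_l[t+1]=\big(X_l[t]+(1-\rho_l)A_l[t]-D_l[t]\big)^+,\qquad X_l[1]=0.$$
If $Y_l[t]=1$, it attempts at rate $f(X_l[t])$, where $f(x)=\min\{R,\kappa e^{\kappa x}\}$. Otherwise it is silent. The winner keeps the channel until the slot ends.

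This differs from [4] in that $f$ is bounded, $f(0)$ may be less than $1$, and no dummy packets are sent.

**Theorem 3.** *Consider a network with $Y_l\in\{0,1\}$ and slack $\epsilon\in(0,\epsilon_0]$, and let $R\ge e^{\beta(\epsilon)+1}$. There is $\kappa_0>0$, depending on the network, such that for every $\kappa\in(0,\kappa_0]$ truncated FCSMA satisfies the network and*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_l\mathbb E[X_l[t]]<\infty.$$

*Proof.* Each link has one class, and $\nabla G=\boldsymbol\mu-\mathbf d$. By Lemma 3,
$$c:=\min\{G(\mathbf z)-G(\mathbf z^*):\|\mathbf z-\mathbf z^*\|_\infty\ge1\}>0.$$
Let $A_{\max}$ bound the arrivals, so that it also bounds $|(1-\rho_l)A_l-D_l|$. Set
$$\kappa_0=\min\Big\{\min_le^{z_l^*},\ \frac c{NA_{\max}^2}\Big\}.$$
The function $g=\ln f$ is nondecreasing and $\kappa$-Lipschitz on $\mathbb R$. By Theorem 2, $g(0)\le z_l^*\le\ln R-1$. Choose $x_l^*\ge0$ with $g(x_l^*)=z_l^*$, and consider the Lyapunov function
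$$V(\mathbf X)=\sum_l\int_{x_l^*}^{X_l}\big(g(x)-z_l^*\big)\,dx\ge0.$$
Each summand is nonincreasing on $(-\infty,0]$, so taking positive parts does not increase $V$. With $z_l=g(X_l[t])$, the convexity of $G$ gives
$$\mathbb E[\Delta V\mid\mathbf X[t]]\le-(\mathbf z-\mathbf z^*)\cdot\nabla G(\mathbf z)+\frac{\kappa NA_{\max}^2}2\le G(\mathbf z^*)-G(\mathbf z)+\frac c2.$$
Outside a bounded set of queue vectors, some $z_l$ equals $\ln R$, and the drift is at most $-c/2$. The increments of $V$ are bounded. Hence $\mathbb E[\Delta(V^2)\mid\mathbf X[t]]\le-cV(\mathbf X[t])+c'$ for a constant $c'$.

Summing over $t$ shows that the time average of $\mathbb E[V]$ is bounded and that $\mathbb E[V(\mathbf X[T])^2]=O(T)$. Since $V(\mathbf X)\ge\sum_lX_l-O(1)$, the queue bound follows, and $\mathbb E[X_l[T]]=O(\sqrt T)$. Finally,
$$\sum_{t=1}^T\mathbb E[D_l[t]]\ge Td_l-\mathbb E[X_l[T+1]],$$
so the network is satisfied. ∎

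## IV. Two Examples

In this section, we show that Theorem 3 does not extend to multi-rate channels by simply capping the FCSMA rates, and that Theorem 2 needs independence. Fix any $R\ge1$ and any $\epsilon\in(0,1)$, however close to $1$.

**Claim 1.** *There is a network with slack $\epsilon$ that is not satisfied by the absorbing policy with rates $\min\{R,f(X_l)^{Y_l}\}$, for any function $f\ge0$.*

*Proof.* Take an integer $K>4/(1-\epsilon)$. Let $A_l=K$. Let $C_l=K$ with probability $p=1/(1+RK)$, and $C_l=1$ otherwise. For large $N$, serving a uniformly chosen link among those with the best channel delivers at least $K/2$ packets per slot on average. So there is a network with slack $\epsilon$ and $\sum_ld_l>2$.

Given the past, the rate of a link in state $K$ is at most $R$ times its rate in state $1$. The same is then true of its conditional probability of winning. Summing over links, the winner is in state $K$ with probability at most $Rp/(1-p)=1/K$. The policy therefore delivers at most $2$ packets per slot on average. ∎

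**Claim 2.** *If arrivals may be dependent across links, there is a network with slack $\epsilon$ that no absorbing policy with rates at most $R$ satisfies.*

*Proof.* Let $C_l\equiv1$. Let $J=j$ with probability $2^{-j}$ for $1\le j\le N$, and $J=0$ otherwise. Give one packet to each of the links $1,\dots,J$. Serving link $J$ shows that $d_l=(1-\epsilon)2^{-l}$ has slack $\epsilon$.

Let $r_l$ be the rate of link $l$ when it has a packet. Whenever link $l$ has a packet, so do all lower-numbered links. Given the tables, we therefore have
$$\sum_l2^l\,\mathbb E[D_l]\le2\sum_l\frac{r_l}{1+r_1+\dots+r_l}\le2\ln(1+NR).$$
For large $N$, this is less than $\sum_l2^ld_l=(1-\epsilon)N$. ∎

## V. Conclusions

For fully-connected networks with independent links and one-slot deadlines, we showed that the worst-case peak log-rate of an absorbing exponential race is asymptotically $\pi^2/\sqrt{12\epsilon}$ at slack $\epsilon$. When each link can deliver zero or one packet per slot, truncated FCSMA with a small step size attains this value.

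Two questions remain open. When links may release the channel, our bounds place the constant between $\pi^2/\sqrt{24}$ and $\pi^2/\sqrt{12}$, but do not determine it. For multi-rate channels, our optimal tables use the statistics, and we do not know a purely queue-based rule with the same constant.

## Appendix A: Proof of Lemma 2

Let $\delta=\gamma/7$. For $h>0$ and an integer $J$, define
$$I_j=[jh,(j+1)h],\qquad m_j=e^{-h}\big(e^{(j+1)h}-1\big)^{-3/2},\qquad 1\le j\le J.$$
Since $\int_0^\infty(e^s-1)^{-1/2}ds=\pi$, we can fix $h$, $J$ and $b>0$ such that
$$\sum_{j=1}^Jh\,m_j^{1/3}\ge(1-\delta)\pi,\qquad\int_0^{\delta b}xk(x)\,dx\ge(1-\delta)\frac{\pi^2}{12}.\tag{6}$$
Let
$$K=(J+2)h,\qquad w(s)=2\big(e^{\max\{s,h\}}-1\big)^{-1/2}.$$
Then $\int_0^Kw(s)e^{-s}ds\le\int_0^\infty2e^{-s}(e^s-1)^{-1/2}ds=\pi$. Also, $-w'(s)=e^s(e^s-1)^{-3/2}$ for $s>h$, so
$$e^{-s'}\big(w(s)-w(s')\big)\ge m_j(s'-s)\quad\text{for }s<s'\text{ in }I_j.\tag{7}$$

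First, we may assume that $r$ is nonincreasing. Let $Z$ be the total rate of the contenders. By the Mecke formula for the Poisson process,
$$\mathbb E[\mathcal L]=\mathbb E[W^*]-\int_0^Kw(s)\,\mathbb E\Big[\frac{r(s)}{1+r(s)+Z}\Big]ds.$$
Rearranging $r$ does not change the law of $Z$, and the inner expectation is increasing in $r(s)$. Since $w$ is nonincreasing, the rearrangement inequality shows that sorting $r$ in nonincreasing order does not increase $\mathbb E[\mathcal L]$.

Second, suppose that $r((J+1)h)\le1$. With probability $he^{-K}$, the process has exactly one point and it lies in $((J+1)h,K]$. In that case $\mathcal L\ge w(K)/2$. So the lemma holds in this case once $\beta_0$ is large enough.

In the remaining case, $z=\ln r$ is nonincreasing with values in $[0,\beta]$ on $[h,(J+1)h]$. Put
$$b_j=b+z(jh)-z((j+1)h),\qquad\text{so that}\qquad\sum_jb_j\le\beta+Jb.$$
The first two points $s<s'$ of the process have joint density $e^{-s'}$. When both lie in $I_j$, (2) gives
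$$\mathcal L\ge\big(w(s)-w(s')\big)\Big(1-\frac{r(s)}{1+Z}\Big)\ge\big(w(s)-w(s')\big)\,k\big(z(s)-z(s')\big).$$
Write $v=s'-s$ and keep only $v\le\delta h$. By (7),
$$\mathbb E[\mathcal L]\ge\sum_jm_j\int_0^{\delta h}v\int_{jh}^{(j+1)h-v}k\big(z(s)-z(s+v)\big)\,ds\,dv.$$
Over the inner interval, the integral of $z(s)-z(s+v)$ telescopes and is at most $vb_j$. That interval has length at least $h':=(1-\delta)h$. Since $k$ is convex and decreasing on $[0,\infty)$, Jensen's inequality shows that the inner integral is at least $h'k(vb_j/h')$.

Substitute $x=vb_j/h'$, and then use (6) and Hölder's inequality. This gives
$$\begin{aligned}\mathbb E[\mathcal L]&\ge(1-\delta)^4\frac{\pi^2}{12}\sum_j\frac{m_jh^3}{b_j^2}\\&\ge(1-\delta)^4\frac{\pi^2}{12}\cdot\frac{\big(\sum_jh\,m_j^{1/3}\big)^3}{\big(\sum_jb_j\big)^2}\ \ge\ \frac{(1-\delta)^7\pi^5}{12(\beta+Jb)^2}.\end{aligned}$$
Since $(1-\delta)^7\ge1-\gamma$, taking $\beta_0\ge Jb$ completes the proof. ∎

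## Appendix B: Proof of Theorem 2

Write $\mathbf z=\mathbf z^*$, $z_{\max}=\max_iz_i$ and $H=3\ln(1/\epsilon)$. Throughout, $\epsilon$ is smaller than a suitable absolute constant. We may assume $z_{\max}>6H$.

Let $M$ be the largest log-rate of a present class, with $M=-\infty$ if none is present. Put $F(u)=\mathbb P(M\le u)$ and $\bar F=1-F$. By independence, $F=\prod_lF_l$, where $F_l(u)$ is the probability that link $l$ has no present class with $z_i>u$. Let $Z_u$ be the total rate of the present classes with $z_i\le u$.

The classes with $z_i>u$ have total mean holding time $\mathbb E[\mathbf 1_{\{M>u\}}(1-Z_u/Z)(1-\phi(Z))]$. By Lemma 3 and (5), this is at most $(1-\epsilon)\bar F(u)$. Hence
$$\epsilon\bar F(u)\le\mathbb E\Big[\mathbf 1_{\{M>u\}}\Big(\frac{Z_u}Z+\phi(Z)\Big)\Big].\tag{8}$$

**Step 1: Bounds that do not depend on $N$.** The mean idle time is $\mathbb E[\phi(Z)]=1-(1-\epsilon)\sum_iq_i\ge\epsilon$. Let $\eta=\epsilon/2$. Since $\phi(Z)\le\eta+e^{-\eta Z}$, we get $\mathbb E[e^{-\eta Z}]\ge\eta$. On the other hand, independence and $1-e^{-x}\ge\frac12\min\{1,x\}$ give
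$$\mathbb E[e^{-\eta Z}]\le\exp\Big(-\frac12\sum_ip_i\min\{1,\eta e^{z_i}\}\Big).$$
The sum in the exponent is therefore at most $2\ln(2/\epsilon)\le H$.

Let $v\ge H$, so that $\eta e^v\ge1/(2\epsilon^2)\ge1$. If $z_i\le v$, then $e^{z_i}\le e^v\min\{1,\eta e^{z_i}\}$. Also, $\mathbb E[e^{-\eta Z}]\le F(v)+\exp(-\eta e^v)$. We conclude that
$$\sum_{i:\,z_i\le v}p_ie^{z_i}\le He^v\quad\text{and}\quad F(v)\ge\frac\epsilon4\qquad\text{for all }v\ge H.\tag{9}$$

**Step 2: Only nearby log-rates matter.** Let $2H\le u<z_{\max}$, so that $\bar F(u)>0$. On the event $\{M>u\}$, we have $\phi(Z)\le e^{-2H}$ and
$$\frac{Z_u}Z\le\sum_{i\text{ present},\ z_i\le u}k(M-z_i).\tag{10}$$
For $z_i\le u$, independence gives $\mathbb P(i\text{ present},\,M>u)\le p_i\bar F(u)$. Using $k(x)\le e^{-x}$ and (9), the terms of (10) with $z_i\le u-H$ contribute at most $He^{-H}\bar F(u)$ to (8). The same bound holds for the contribution of the event $M>u+H$. Note that $2He^{-H}+e^{-2H}\le\epsilon^2$.

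For the remaining terms, condition on the set of present classes with log-rate above $u$. This determines whether $M>u$ and, if so, the value of $M$. A class $i$ of link $l$ with $z_i\le u$ is then present with probability at most $p_i/F_l(u)$. For $x\in(u-H,u]$, the conditional expected number of present classes with $z_i=x$ is thus at most
$$\sum_l\frac{F_l(x)-F_l(x-)}{F_l(x)}\le\ln F(x)-\ln F(x-).$$
Therefore (8) implies
$$\epsilon(1-\epsilon)\bar F(u)\le\int_{(u,u+H]}\int_{(u-H,u]}k(x'-x)\,d\ln F(x)\,dF(x').\tag{11}$$

**Step 3: $F$ varies slowly at most thresholds.** Since $k\le1/2$ on $[0,\infty)$, (11) gives $2\epsilon(1-\epsilon)\le-\ln F(u-H)$, and so $F(u-H)\le1-\epsilon$. Together with (9), this shows that
$$\frac\epsilon4\le F\le1-\epsilon\quad\text{on }[H,\ z_{\max}-H).$$
On this interval, the nondecreasing function $\ell=\ln(F/\bar F)$ increases by at most $\ln(4/\epsilon^2)\le H$.

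Let $\delta=\epsilon^{1/4}H$. Let $\mathcal V$ be the set of $v\in[3H,\ z_{\max}-3H)$ for which
$$\ell(v+2H)-\ell(v-2H)\le\delta.$$
The left side has integral at most $4H^2$ over this range of $v$. By Markov's inequality, the Lebesgue measure of $\mathcal V$ satisfies
$$|\mathcal V|\ge z_{\max}-6H-\frac{4H^2}\delta.\tag{12}$$

**Step 4: The arcsine transform.** Let $\theta$ be the Stieltjes measure of $2\arcsin\sqrt F$. It has finitely many atoms and total mass at most $\pi$. Fix $v\in\mathcal V$ and $u$ with $|u-v|\le H$, so that (11) applies. Consider atoms $x\in(u-H,u]$ and $x'\in(u,u+H]$. By the mean value theorem, the jumps at these points satisfy
$$\Delta F(x')=\sqrt{a'(1-a')}\;\theta(\{x'\}),\qquad\Delta\ln F(x)=\sqrt{\frac{1-a}a}\;\theta(\{x\})$$
for some $a,a'$ with $F(v-2H)\le a\le F(u)\le a'\le F(v+2H)$. The product of the two coefficients is
$$(1-a')\sqrt{\frac{a'/(1-a')}{a/(1-a)}}\le\bar F(u)\,e^{\delta/2}.$$
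Substituting into (11) gives
$$\Gamma_\theta(u)\ge e^{-\delta/2}\epsilon(1-\epsilon)\qquad\text{whenever }|u-v|\le H.$$

Apply Lemma 4 to $\theta$ shifted by $v$. Since $\int_{-H}^H(2\cosh^2u)^{-1}du=\tanh H\ge1-\epsilon$, we obtain
$$\int\psi(x-v)\,d\theta(x)\ge e^{-\delta/4}(1-\epsilon)\frac{\sqrt{12\epsilon}}\pi\qquad\text{for all }v\in\mathcal V.$$
The integral of the left side over all $v\in\mathbb R$ is the total mass of $\theta$, which is at most $\pi$. This bounds $|\mathcal V|$, and (12) yields
$$z_{\max}\le\frac{e^{\delta/4}}{1-\epsilon}\cdot\frac{\pi^2}{\sqrt{12\epsilon}}+\frac{4H^2}\delta+6H=\frac{\pi^2}{\sqrt{12\epsilon}}+O\Big(\epsilon^{-1/4}\ln\frac1\epsilon\Big).$$
The implied constant is absolute. ∎

## References

[1] I.-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 18, no. 3, 2010.

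[3] L. Jiang, D. Shah, J. Shin, and J. Walrand, "Distributed random access algorithm: Scheduling and congestion control," arXiv:0907.1266.

[4] B. Li and A. Eryilmaz, "A Fast-CSMA algorithm for deadline-constrained scheduling over wireless fading channels," arXiv:1203.2834.

[5] B. Li and A. Eryilmaz, "Optimal distributed scheduling under time-varying conditions: A Fast-CSMA algorithm with applications," *IEEE Trans. Wireless Commun.*, vol. 12, no. 7, pp. 3278–3288, 2013.

[6] M. Karaca and B. Landfeldt, "Approaching optimal centralized scheduling with CSMA-based random access over fading channels," arXiv:1604.00178.

[7] S.-Y. Yun, J. Shin, and Y. Yi, "CSMA over time-varying channels: Optimality, uniqueness and limited backoff rate," arXiv:1306.2009.

[8] M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," in *Proc. ACM STOC*, 2014.

[9] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *Proc. COLT*, 2019.

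[10] L. Blumrosen, N. Nisan, and I. Segal, "Auctions with severely bounded communication," *J. Artif. Intell. Res.*, vol. 28, 2007.

[11] V. Shah, N. B. Mehta, and R. Yim, "Optimal timer based selection schemes," arXiv:0909.1241.

[12] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, no. 4, 1991.
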